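# Byzantine-Robust Decentralized Stochastic Optimization with Total Variation Penalty: Sharp Per-Agent Learning Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV)-norm penalized methods such as BRAVO tolerate any number of Byzantine agents, and their squared learning error, summed over the network, is known to be optimal within their class. This paper asks how that error is divided among the agents. Suppose that the $R$ regular agents share a minimizer and that each has at most one Byzantine neighbor. We prove that the time-averaged error of the worst agent is $O(R^{1/4})$, and that the exponent $1/4$ cannot be lowered, even with a single Byzantine agent. The growth arises because regular agents amplify the attack as they pass it on. For heterogeneous costs, we determine the sharp exponents for both the worst and the average agent. Polynomial growth persists when all regular agents have the same, nearly isotropic, quadratic cost. Finally, in dimension at least three, a penalty norm prevents this growth under constant attacks if and only if it is induced by an inner product.

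## 1. Introduction

In *decentralized stochastic optimization*, agents on a network minimize the average of their local costs by exchanging models with their neighbors. Some agents may be Byzantine and send arbitrary messages. One defense replaces the consensus constraints by a TV-norm penalty. A message then enters an update only through a bounded subgradient, so the direct influence of each neighbor is limited.

The guarantees for this defense bound the sum of the squared errors of all regular agents. However, each agent deploys its own model, and a sum does not show whether that model is any good. Limiting direct influence also says little about influence relayed by regular agents. Can the Byzantine agents concentrate the learning error on a victim, and if so, by how much? Our goal is to answer this question.

### 1.1. Related works

TV-norm penalties were applied to robust consensus in [1], to server-based learning in [2], and to decentralized stochastic optimization in [3]. Peng, Li and Ling [4] add variance reduction, obtaining BRAVO-SAGA and BRAVO-LSVRG, and prove a matching lower bound on the summed error for a class of subgradient methods. Later works treat composite costs with general $\ell_a$-norm penalties [5], and sketched gradients over time-varying networks [6]. To our knowledge, the learning errors in [2–6] are all measured on the stacked vector of models.

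Per-agent bounds are known for filtering methods on robust graphs [7]. They rely on an assumed bound on the number of Byzantine neighbors and on a contraction property of the filter. For scalar signals, pointwise descriptions of graph TV minimizers are given in [8]. The effect studied here needs vector models.

Several classical ideas enter our work. Estimates that hold for a range of exponents around 2, and the failure of boundedness for vector-valued solutions, are familiar for elliptic equations and systems [9, 10]. We borrow from that field the device of weighting an energy inequality by a power of the solution. It is also known that, in dimension at least three, medians for a norm not induced by an inner product can leave the convex hull of the data [11]. That is a one-step effect, whereas unbounded growth needs a configuration that reproduces itself at a larger scale. To obtain one, we use the majority argument of Baker and Pixley [12] and a theorem of Kakutani [13].

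### 1.2. Our contributions

**(C1)** We determine the exponents of the per-agent learning error of BRAVO. Let $\rho$ be the ratio of the exact penalty threshold to the penalty parameter, and let $\varepsilon$ be the fraction of regular agents that have a Byzantine neighbor. The dependence on $R$ and $\varepsilon$ is as follows.

| | Implied by [4] | This paper, with sharp exponents |
|---|---|---|
| Worst agent ($\rho<1$) | $R^{1/2}$ | $R^{(1+\rho)/(4+2\rho)}$ |
| Average agent ($\rho\le1$) | $\varepsilon^{1/2}$ | $\varepsilon^{(1+\rho)/(1+3\rho)}$ |

**(C2)** We show that amplification needs neither heterogeneity nor ill-conditioning. It occurs when all regular agents share one quadratic cost whose condition number is arbitrarily close to 1.

**(C3)** In dimension at least three, we characterize the penalty norms that prevent amplification under constant attacks. Among the $\ell_a$-norms, only $a=2$ does.

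## 2. Problem Formulation

The network is a simple undirected graph with regular agents $\mathcal R$, $|\mathcal R|=R$, and Byzantine agents $\mathcal B$. Agent $w\in\mathcal R$ has regular neighbors $\mathcal R_w$ and Byzantine neighbors $\mathcal B_w$. Write $b_w=|\mathcal B_w|$ and $b=\max_w b_w\ge1$. We call $w$ *exposed* if $b_w>0$, so that $\varepsilon$ is the fraction of exposed agents. Let $d$ be the largest degree of a regular agent, and let $\|\cdot\|$ be the Euclidean norm. The goal is to find

$$
x^*=\arg\min_{x\in\mathbb R^p}\sum_{w\in\mathcal R}F_w(x),\qquad F_w=\frac1J\sum_{j=1}^JF_{w,j}.
$$

**Assumption 1 (Network Connectivity).** The subgraph induced by $\mathcal R$, with edge set $\mathcal E_R$, is connected.

### 2.1. Prior work of BRAVO

Let $\mathcal N$ be a norm on $\mathbb R^p$ with dual norm $\mathcal N^*$, and fix subgradients $s(x)\in\partial\mathcal N(x)$ with $s(-x)=-s(x)$. The penalized objective is

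$$
\sum_{w\in\mathcal R}F_w(x_w)+\lambda\sum_{\{w,v\}\in\mathcal E_R}\mathcal N(x_w-x_v).\tag{1}
$$

From deterministic initial models, BRAVO iterates

$$
x_w^{k+1}=x_w^k-\alpha\Big(g_w^k+\lambda\sum_{v\in\mathcal R_w}s(x_w^k-x_v^k)+\lambda\sum_{v\in\mathcal B_w}s(x_w^k-z_{vw}^k)\Big).\tag{2}
$$

The Byzantine messages $z_{vw}^k$ may depend on everything up to time $k$. With a sampled index $i=i_w^k$, the corrected gradient is

$$
g_w^k=F'_{w,i}(x_w^k)-F'_{w,i}(\phi_{w,i}^k)+\frac1J\sum_{j=1}^JF'_{w,j}(\phi_{w,j}^k),\qquad \phi_{w,j}^0=x_w^0 .
$$

BRAVO-SAGA then overwrites $\phi_{w,i}$ with $x_w^k$. BRAVO-LSVRG instead overwrites all the $\phi_{w,j}$ with $x_w^k$, with probability $1/J$. The work of [4] uses $\mathcal N=\|\cdot\|_1$ and $s=\operatorname{sign}$, which we call the *sign rule*.

For the sign rule, let $\lambda_*$ be the least value of $\max\|f_{wv}\|_\infty$ over all flows $f_{wv}=-f_{vw}\in\mathbb R^p$ on $\mathcal E_R$ such that

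$$
F_w'(x^*)+\sum_{v\in\mathcal R_w}f_{wv}=0,\qquad w\in\mathcal R.\tag{3}
$$

Such flows exist by Assumption 1. By the optimality condition of (1), the stacked vector $[x^*;\cdots;x^*]$ minimizes (1) exactly when $\lambda\ge\lambda_*$. Hence $\lambda_*$ is at most the threshold $\lambda_0$ of [3, 4]. It is zero exactly when the local costs have a common minimizer.

### 2.2. Weakness of the summed error

For $\mu$-strongly convex costs and small step sizes, [4] bounds the limiting value of $\sum_w\mathbb E\|x_w^k-x^*\|^2$ by $O(\lambda^2p\sum_wb_w^2/\mu^2)$. In its lower-bound instance, every agent errs by $\lambda b/\mu$ per coordinate. It is tempting to expect that no agent can do much worse.

The following example shows why this may fail. Let $p=3$, and let an agent have $n$ neighbors held at $(1,1,1)$. Give it a quadratic cost that is minimized at $x^*=0$ and has gradient $\lambda n(-1,1,1)$ at the point $(3/2,1,1)$. Such a strongly convex cost exists because these two vectors have a positive inner product. Under the sign rule the agent's equilibrium is $(3/2,1,1)$, which is farther from $x^*$ than all its neighbors. The neighbors hold two of its coordinates in place, and its own cost pushes the third outward.

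## 3. Our Proposed Attacks

In a *constant attack*, each Byzantine neighbor $v$ of $w$ sends $z_{vw}^k=x_w^k+\zeta_{vw}$ with a fixed vector $\zeta_{vw}$. Agent $w$ then feels the constant pull $u_w=\sum_{v\in\mathcal B_w}s(\zeta_{vw})$, as in the lower bound of [4].

The *equilibrium* $\hat x$ is the minimizer of (1) minus $\lambda\sum_w\langle u_w,x_w\rangle$. For strongly convex costs it is unique. It is characterized by the existence of edge vectors $s_{wv}=-s_{vw}\in\partial\mathcal N(\hat x_w-\hat x_v)$ with

$$
F_w'(\hat x_w)+\lambda\sum_{v\in\mathcal R_w}s_{wv}=\lambda u_w,\qquad w\in\mathcal R.\tag{4}
$$

An edge between agents at the same position may carry any vector in the dual unit ball. Two operations therefore preserve (3) and (4).

- **Adding edges.** We may join agents at the same position by edges with $s_{wv}=f_{wv}=0$.
- **Removing parallel edges.** Suppose a connected multigraph has edge multiplicities at most $M$. Take $M$ copies of each regular agent, with the same cost and Byzantine neighbors, and join these copies by a path. Replace the $i$-th edge between $w$ and $v$ by the matching that joins copy $l$ of $w$ to copy $l+i \pmod M$ of $v$. The result is simple, connected, and $M$ times as large.

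To repeat the example of Section 2.2, we need a sequence of steps that returns to its initial direction. A *$\rho$-cycle with gain $r>0$* consists of points $\xi_0,\dots,\xi_m=r\xi_0$ and vectors $s_j,\sigma_j$, $0\le j<m$, such that

$$
s_j\in\partial\mathcal N(\xi_j-\xi_{j+1}),\qquad \mathcal N^*(\sigma_j-s_j)\le\rho,
$$
$$
A_j:=\langle\sigma_j,\xi_j\rangle>0,\qquad B_j:=\langle\sigma_j,\xi_{j+1}\rangle>0 .
$$

Its *efficiency* is $\eta=\prod_{j<m}B_j/A_j$. Appendix B turns a cycle into a layered network in which only the first layer is exposed. The gain determines how the error changes along the layers, and the efficiency determines how many agents are needed.

## 4. Theoretical Analysis

### 4.1. Assumptions

We keep the assumptions of [4], with uniform constants.

**Assumption 2 (Sampling).** The indices $i_w^k$ are uniform on $\{1,\dots,J\}$. They and the LSVRG coin flips are drawn independently of each other and of the past.

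**Assumption 3 (Strong Convexity).** Each $F_w$ is $\mu$-strongly convex.

**Assumption 4 (Lipschitz Continuous Gradients).** Each $F'_{w,j}$ is $L$-Lipschitz.

### 4.2. Main theorems

Put $\pi_k=\mu\alpha(1-\mu\alpha)^{K-1-k}$ for $0\le k<K$. These weights sum to $1-(1-\mu\alpha)^K$. The time-averaged and last-iterate errors of agent $w$, per coordinate, are

$$
e_w=\frac1p\sum_{k<K}\pi_k\,\mathbb E\|x_w^k-x^*\|_1,\qquad \bar e_w=\Big(\frac1p\,\mathbb E\|x_w^K-x^*\|^2\Big)^{1/2}.
$$

For nonnegative numbers indexed by $\mathcal R$, write $M_q(a_w)=(\frac1R\sum_wa_w^q)^{1/q}$. Throughout,

$$
\rho\in[0,1],\qquad \beta=\frac{1-\rho}{1+\rho}.
$$

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\lambda_*\le\rho\lambda$. Run BRAVO-SAGA or BRAVO-LSVRG with the sign rule and $\alpha\le\mu/(24L^2J)$, under any attack. Define*

$$
\tau^2=\frac2p(1-\mu\alpha)^K\max_w\|x_w^0-x^*\|^2+\frac{8\alpha\lambda^2d^2}{\mu}.
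$$

*(a) For every $q$ with $|q-2|\le\beta$,*

$$
M_q(e_w)\le\frac{4\lambda}{\mu}M_q(b_w)+3\tau.\tag{5}
$$

*If also $q\le2$, the same bound holds for $M_q(\bar e_w)$.*

*(b) If $\rho<1$, then*

$$
\max_we_w\le\frac{4}{\sqrt{1-\rho}}\,R^{1/(3+\beta)}\Big(\frac{4\lambda b}{\mu}+3\tau\Big).\tag{6}
$$

As in [4], convergence is linear up to a step size term, and the bounds do not involve the stochastic gradient noise. The case $q=2$ recovers the Byzantine term of [4] up to a constant.

**Remark 1.** Taking $q=2-\beta$ bounds the error of a uniformly chosen agent:

$$
\frac1R\sum_w\bar e_w\le\frac{4\lambda b}{\mu}\,\varepsilon^{1/(2-\beta)}+3\tau.\tag{7}
$$

Note that $1/(2-\beta)\ge1-2\rho$. If $\lambda_*>0$, the choice $\lambda=\lambda_*\ln(\mathrm e/\varepsilon)$ thus makes the first term $O(\frac{\lambda_*b}{\mu}\,\varepsilon\ln\frac{\mathrm e}{\varepsilon})$ on every connected network. The summed bound gives only $O(\frac{\lambda_*b}{\mu}\sqrt\varepsilon)$, and favors the smallest admissible $\lambda$.

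Our lower bounds concern the *equilibrium error* $E_w=\|\hat x_w-x^*\|_1/p$. By the next lemma, they apply to the iterates, averaged or not, as $K\to\infty$ and then $\alpha\to0$.

**Lemma 1.** *Suppose Assumptions 2–4 hold and $\alpha\le\mu/(24L^2J)$. For any penalty norm, constant attack and initialization, $\limsup_{K\to\infty}\sum_w\mathbb E\|x_w^K-\hat x_w\|^2=O(\alpha)$.*

The next theorem shows that the exponents in Theorem 1 are sharp.

**Theorem 2.** *Consider the sign rule. Fix $\lambda,\mu>0$, $\rho\in[0,1]$, and $Q>1$ with $|Q-2|>\beta$. There are constants $p,L,c$ and a sequence of instances with $R\to\infty$ that satisfy Assumptions 1, 3, 4 and $\lambda_*\le\rho\lambda$. In each, a single Byzantine agent performs a constant attack, and the following hold.*

*(a) If $Q>2+\beta$, then $\max_wE_w\ge c\frac\lambda\mu R^{1/(1+Q)}$. Moreover, $M_q(E_w)/M_q(b_w)\to\infty$ for all $q>Q$.*

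*(b) If $Q<2-\beta$, then $\varepsilon\to0$ and $\min_wE_w\ge c\frac\lambda\mu\varepsilon^{1/Q}$. Moreover, $M_q(E_w)/M_q(b_w)\to\infty$ for all $1\le q<Q$.*

Thus (5) fails for every $q\ge1$ outside the stated range, even with a constant depending on $p$ and $L/\mu$. Letting $Q$ approach $2\pm\beta$ shows that the exponents in (6) and (7) cannot be improved. For $\rho=0$, part (b) is vacuous, and (7) is tight in order for the costs $\frac\mu2\|x\|^2$, by summing (4) with $u_w=b_w\mathbf 1$.

**Remark 2.** For $\rho=0$, every agent in Theorem 2(a) would find $x^*$ by working alone. The instances have $\lambda_0=0$, so they meet the hypotheses of [4] for every $\lambda$. The victims have no Byzantine neighbor.

The agents in Theorem 2 have different Hessians. This is not needed for polynomial growth.

**Theorem 3.** *Consider the sign rule. For every $\kappa>1$, there are $p$, $B$, $c>0$ and a quadratic $F$ on $\mathbb R^p$ with condition number at most $\kappa$ such that the following holds. There are arbitrarily large networks satisfying Assumption 1, with at most $B$ Byzantine agents and with $F_{w,j}=F$ for all $w,j$, on which a constant attack gives $\max_wE_w\ge\lambda R^c$.*

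Finally, we ask which penalty norms avoid the effect.

**Theorem 4.** *Let $p\ge3$, and consider instances satisfying Assumptions 1, 3, 4 whose local costs have a common minimizer.*

*(a) If $\mathcal N(x)=\sqrt{x^\top\Sigma x}$ with $\Sigma\succ0$, then every constant attack gives $\max_w\mathcal N(\hat x_w-x^*)\le\|\Sigma\|\lambda b/\mu$.*

*(b) For every other norm, there are $c>0$ and arbitrarily large instances with fixed $L/\mu$ in which a constant attack by a single Byzantine agent gives $\max_wE_w\ge c\frac\lambda\mu R^c$.*

Part (a) is the usual maximum principle argument. The new content is its converse, part (b).

## 5. Conclusions

An optimal summed error does not protect the individual agents. Under the sign rule with a common minimizer, the worst agent's error grows with exponent $1/4$ in the network size. Heterogeneity raises this exponent toward $1/3$. In dimension at least three, every penalty norm not induced by an inner product suffers polynomial growth.

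These results have three limits. First, the exponents are sharp over all fixed dimensions and condition numbers. We have not determined them for a given pair $(p,L/\mu)$, or for identical costs. Second, (6) bounds the time-averaged error, and it remains open whether a time-varying attack can produce higher short-lived peaks. Third, the lower bounds use designed networks with growing degrees, and we make no empirical claim about typical networks.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Step 1: one agent.** We apply the Lyapunov function of [4] to one agent at a time. Fix a deterministic point $\bar x_w$, and put $y_w^k=x_w^k-\bar x_w$ and $G^k=g_w^k-F_w'(\bar x_w)$. Write (2) as $y_w^{k+1}=y_w^k-\alpha(G^k+U_w^k)$, where $U_w^k$ is $F_w'(\bar x_w)$ plus the two penalty sums. Let $\Gamma$ be a deterministic bound on $\|U_w^k\|$, and set

$$
Y^k=\mathbb E\|y_w^k\|^2,\qquad S^k=\frac1J\sum_j\mathbb E\|\phi_{w,j}^k-\bar x_w\|^2 .
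$$

For both methods, $S^{k+1}=(1-\frac1J)S^k+\frac1JY^k$. Unbiasedness and Assumption 3 give $\mathbb E\langle G^k,y_w^k\rangle\ge\mu Y^k$. The vector $G^k$ equals $F'_{w,i}(x_w^k)-F'_{w,i}(\bar x_w)$ minus the conditionally centered version of $F'_{w,i}(\phi_{w,i}^k)-F'_{w,i}(\bar x_w)$. Hence $\mathbb E\|G^k\|^2\le2L^2(Y^k+S^k)$.

It follows that $V^k=Y^k+8J\alpha^2L^2S^k$ satisfies

$$
V^{k+1}\le(1-2\mu\alpha+12\alpha^2L^2)Y^k+\Big(1-\frac1{2J}\Big)8J\alpha^2L^2S^k-2\alpha\mathbb E\langle U_w^k,y_w^k\rangle+2\alpha^2\Gamma^2 .
$$

By the step size condition, the first two terms total at most $(1-\mu\alpha)V^k-\frac{\mu\alpha}2Y^k$, and $V^0\le2Y^0$. Unrolling the recursion yields

$$
Y^K+\frac12\sum_k\pi_kY^k\le2(1-\mu\alpha)^KY^0+\frac{2\alpha\Gamma^2}\mu-\frac2\mu\sum_k\pi_k\mathbb E\langle U_w^k,y_w^k\rangle.\tag{8}
$$

To prove Lemma 1, take $\bar x_w=\hat x_w$. By (4), $U_w^k=\lambda\sum_{v\in\mathcal R_w}(s(x_w^k-x_v^k)-s_{wv})$. Monotonicity of $\partial\mathcal N$ gives $\sum_w\langle U_w^k,y_w^k\rangle\ge0$. Summing (8) over $w$ proves the lemma.

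For Theorem 1, take $\bar x_w=x^*$ and a flow satisfying (3) with $\|f_{wv}\|_\infty\le\rho\lambda$. We may take $\Gamma=2\lambda d\sqrt p$. Define

$$
P_{wv}=\frac1p\sum_k\pi_k\,\mathbb E\big\langle\lambda\operatorname{sign}(y_w^k-y_v^k)-f_{wv},\,y_w^k\big\rangle .
$$

The Cauchy–Schwarz inequality gives $e_w^2\le\frac1p\sum_k\pi_kY^k$. Dividing (8) by $p$, we obtain

$$
\bar e_w^2+\frac12e_w^2\le\tau^2+\frac{2\lambda}\mu b_we_w-\frac2\mu\sum_{v\in\mathcal R_w}P_{wv}.\tag{9}
$$

We have $\|\lambda\operatorname{sign}(y)-f_{wv}\|_\infty\le(1+\rho)\lambda$ and $\langle\lambda\operatorname{sign}(y)-f_{wv},y\rangle\ge(1-\rho)\lambda\|y\|_1$ for all $y$. With the triangle inequality, these give

$$
|P_{wv}|\le(1+\rho)\lambda e_w,\qquad P_{wv}+P_{vw}\ge(1-\rho)\lambda|e_w-e_v|.\tag{10}
$$

**Step 2: reweighting.** Put $a_w=\max\{e_w,\tau\}>0$ and $\varphi_w=a_w^{q-2}$. We claim that on every edge

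$$
\varphi_wP_{wv}+\varphi_vP_{vw}\ge0.\tag{11}
$$

Assume $e_w\le e_v$. The left-hand side equals $\varphi_v(P_{wv}+P_{vw})+(\varphi_w-\varphi_v)P_{wv}$. If $e_w=0$, then $P_{wv}=0$ and the claim follows from (10). Otherwise let $t=e_v/e_w\ge1$. Since $t^{-\beta}\le\varphi_w/\varphi_v\le t^\beta$ and $\beta\le1$,

$$
|\varphi_w/\varphi_v-1|\le t^\beta-1\le\beta(t-1).
$$

By (10), the left-hand side of (11) is therefore at least $\varphi_v\lambda(e_v-e_w)[(1-\rho)-(1+\rho)\beta]=0$.

Multiply (9) by $\varphi_w$ and average over $w$. Use (11), together with $a_w^2\le e_w^2+\tau^2$ and $\tau,e_w\le a_w$. Writing $M=M_q(a_w)$ and $\Delta$ for the right-hand side of (5), Hölder's inequality gives

$$
\frac1R\sum_wa_w^{q-2}\bar e_w^2+\frac12M^q\le\frac1R\sum_w\Big(\frac32\tau+\frac{2\lambda}\mu b_w\Big)a_w^{q-1}\le\frac12\Delta M^{q-1}.
$$

Hence $M\le\Delta$, which proves (5). For $q\le2$, Hölder's inequality also gives

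$$
M_q(\bar e_w)^q\le\Big(\frac1R\sum_wa_w^{q-2}\bar e_w^2\Big)^{q/2}(M^q)^{1-q/2}\le\Delta^q .
$$

**Step 3: the worst agent.** Set $q=2+\beta$, $\chi=(1-\rho)/2$ and $\bar\Delta=4\lambda b/\mu+3\tau$. It suffices to consider an agent with $e_w\ge4\bar\Delta$. By (10),

$$
-P_{wv}\le P_{vw}-(1-\rho)\lambda(e_w-e_v)\le2\lambda(e_v-\chi e_w)\le\frac{2\lambda e_v^q}{(\chi e_w)^{q-1}}.
$$

Because the graph is simple, (5) gives $\sum_{v\in\mathcal R_w}e_v^q\le R\bar\Delta^q$. The first two terms on the right of (9) total at most $e_w^2/4$, and $4\lambda/\mu\le\bar\Delta$. Thus (9) implies

$$
e_w^{q+1}\le4\chi^{1-q}R\,\bar\Delta^{q+1}.
$$

Since $2\le q\le3$, we have $(4\chi^{1-q})^{1/(q+1)}\le4^{1/3}\chi^{-1/2}\le4/\sqrt{1-\rho}$. This proves (6). ∎

## Appendix B. Proof of Theorem 2

The following lemma holds for any penalty norm.

**Lemma 2.** *Suppose a $\rho$-cycle has gain $r\ne1$ and satisfies $\eta r^{Q-2}>1$ for some $Q>1$. For each $T\ge1$, there is an instance with $R>T$, one Byzantine agent performing a constant attack, $x^*=0$, and a flow satisfying (3) with $\mathcal N^*(f_{wv})\le\rho\lambda$. Let $t=r^{T/m}$, and let $n$ be the number of exposed agents. With constants independent of $T$:*

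*(i) Assumptions 1, 3, 4 hold with $L=O(\mu)$;*

*(ii) at least $cnt^{-Q}$ agents have $E_w\ge c\lambda t/\mu$;*

*(iii) if $r>1$, then $R=O(t^{1+Q})$;*

*(iv) if $r<1$, then $R\asymp nt^{-Q}$ and every agent has $E_w\ge c\lambda t/\mu$.*

*Proof.* **Step 1: the graph.** Extend the cycle by $\xi_{j+m}=r\xi_j$, $s_{j+m}=s_j$ and $\sigma_{j+m}=\sigma_j$. With $t_j=r^{j/m}$, we have $\|\xi_j\|\asymp A_j\asymp B_j\asymp t_j$. Define $\theta\in(0,1)$ by $\theta^m\eta=r^{2-Q}$, and define weights by

$$
\omega_0=1,\qquad\omega_jA_j=\theta\,\omega_{j-1}B_{j-1}.
$$

Then $\omega_{j+m}A_{j+m}=\theta^m\eta\,\omega_jA_j$. Hence $\omega_{j+m}=r^{1-Q}\omega_j$ and $\omega_j\asymp t_j^{1-Q}$.

Let $D$ be a large constant, to be fixed in Step 2. Put $D_j=D\max\{1,t_j\}$ and $Z=\max_{0\le j\le T}D_j/\omega_j$. Layer $j\in\{0,\dots,T\}$ has $n_j=\lceil Z\omega_j/D_j\rceil$ agents called *hubs*, joined by a path. Thus $D_j/2\le Z\omega_j/n_j\le D_j$. Every agent of layer $j$ will have position $\hat x_w=c_1\lambda\xi_j/\mu$, with $c_1$ chosen in Step 3.

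For $j<T$, put $\lceil Z\omega_j\rceil$ edges, possibly parallel, between the hubs of layers $j$ and $j+1$. Spread their endpoints as evenly as possible on both sides. On such an edge from $w$ in layer $j$ to $v$ in layer $j+1$, set $s_{wv}=s_j$ and $f_{wv}=\lambda(s_j-\sigma_j)$. All other edges have $f_{wv}=0$.

Let $\nu=s(\xi_0)$. Attach $\lceil C_0D\rceil$ pendant agents to each hub of layer 0, where $C_0$ is a constant. They belong to layer 0 and are the only exposed agents. Each feels the pull $u_w=\nu$, and its edge to the hub carries $\nu/2$.

**Step 2: residual forces.** Define the residual of agent $w$ as $h_w=u_w-\sum_v(s_{wv}-f_{wv}/\lambda)$, summing over its edges in $\mathcal E_R$. An exposed agent has residual $\nu/2$, and $\langle\nu,\xi_0\rangle=\mathcal N(\xi_0)>0$.

Consider a hub of layer $j\ge1$ with $d^-$ edges to layer $j-1$ and $d^+$ edges to layer $j+1$. Its residual is $h_w=d^-\sigma_{j-1}-d^+\sigma_j$. Both degrees are $O(D_j)$, with $d^-\ge Z\omega_{j-1}/n_j-1$ and $d^+\le Z\omega_j/n_j+1$. Therefore

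$$
\langle h_w,\xi_j\rangle=d^-B_{j-1}-d^+A_j\ge\tfrac12(\theta^{-1}-1)D_jA_j-B_{j-1}-A_j .
$$

For all large $D$, and with constants independent of $D$, this gives

$$
\langle h_w,\xi_j\rangle\ge cD_jt_j,\qquad\mathcal N^*(h_w)\le CD_j.\tag{12}
$$

A hub of layer 0 has residual $\frac12\lceil C_0D\rceil\nu-d^+\sigma_0$ with $d^+\le2D$. It also satisfies (12) if we take $C_0=6A_0/\mathcal N(\xi_0)$. Now fix a large $D\ge C$. From here on, constants may depend on $D$.

If $r<1$, let $\ell_j=\lceil D^2/t_j\rceil$ and attach $\ell_j-1$ leaves to each hub $w$ of layer $j$. Let each edge from $w$ to a leaf carry $h_w/\ell_j$, which lies in the dual unit ball by (12). This divides the hub's residual equally among $\ell_j$ agents.

For either sign of $r-1$, every agent of layer $j$ now has

$$
\langle h_w,\xi_j\rangle\ge c't_j^2,\qquad\|h_w\|\le C't_j.\tag{13}
$$

**Step 3: the costs.** By (13), there is a constant $c_1>0$ such that $\psi_w=h_w-c_1\xi_j$ satisfies $\langle\psi_w,\xi_j\rangle\ge c't_j^2/2$. Define

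$$
H_w=\mu\Big(I+\frac{\psi_w\psi_w^\top}{c_1\langle\psi_w,\xi_j\rangle}\Big),\qquad F_w(x)=\frac12x^\top H_wx-\Big\langle\sum_vf_{wv},x\Big\rangle ,
$$

and let all sample costs of agent $w$ equal $F_w$. Then $\mu I\preceq H_w\preceq O(\mu)I$ by (13). Equation (3) holds at $0$, so $x^*=0$. Also $H_w\hat x_w=\lambda h_w$, which is (4).

**Step 4: counting.** Layer $j$ has $\asymp n_0t_j^{-Q}$ agents, each with $E_w\asymp\lambda t_j/\mu$. There are $\asymp n_0$ exposed agents. Removing parallel edges multiplies all counts by one common factor, which is $O(\max\{1,t\})$. If $r>1$, then $n_0\asymp t^Q$. Summing the geometric series of layer sizes proves (ii)–(iv). ∎

We now construct a cycle for $\mathcal N=\|\cdot\|_1$ with $p\ge3$. Choose $r$ near 1, with $r-1$ of the same sign as $Q-2$, and let $\varsigma=\operatorname{sign}(1-r)$. Take $m=p$ and

$$
\xi_j=(\underbrace{r,\dots,r}_{j},1,\dots,1).
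$$

Let $s_j$ have entry $\varsigma$ in position $j+1$ and entries $1$ elsewhere. Let $\sigma_j$ have entry $(1-\rho)\varsigma$ in position $j+1$ and entries $1+\rho$ elsewhere.

Then $A_j-B_j=(1-\rho)|r-1|$. As $r\to1$, both $A_j$ and $B_j$ tend to $A=(p-1)(1+\rho)+(1-\rho)\varsigma>0$. So this is a $\rho$-cycle, and

$$
\ln(\eta r^{Q-2})=|r-1|\Big(|Q-2|-\frac{p(1-\rho)}A+o(1)\Big).
$$

As $p\to\infty$, the ratio $p(1-\rho)/A$ tends to $\beta<|Q-2|$. We can therefore fix $p$, and then $r$, so that Lemma 2 applies.

If $Q>2+\beta$, then (ii) and (iii) give the bound on $\max_wE_w$. If $Q<2-\beta$, then (iv) gives $\varepsilon=n/R\asymp t^Q\to0$ and the bound on $\min_wE_w$. In both cases, (ii) gives $M_q(E_w)^q/M_q(b_w)^q=\Omega(t^{q-Q})$, which diverges for the stated values of $q$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: the cost.** Let $p\ge256$ be a power of 4, and let $W\in\mathbb R^{p\times p}$ be a Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$. Then $W$ is symmetric, has entries $\pm1$ and constant diagonal, and satisfies $W^2=pI$. Set

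$$
H=I-\frac8pW,\qquad F(x)=\frac12x^\top Hx .
$$

The eigenvalues of $H$ are $1\pm8/\sqrt p$, so its condition number is at most $\kappa$ for large $p$.

For a finite set $X$ and a point $\xi$, let $\mathcal K(X,\xi)$ be the convex cone generated by the vectors $s\in\{\pm1\}^p$ that lie in $\partial\|\cdot\|_1(x-\xi)$ for some $x\in X$. Say that $X$ *holds* $\xi$ if $H\xi$ lies in the interior of $\mathcal K(X,\xi)$. This property is unchanged when $X$ and $\xi$ are multiplied by the same positive number.

**Step 2: doubling a cube.** We construct finite sets of rational points $X_0=\{\pm1\}^p,X_1,\dots,X_p=2X_0$ such that $X_{j-1}$ holds every point of $X_j$.

Let $a\in\{0,\pm1\}^p$ have one or two nonzero entries. Since $W$ is symmetric with constant diagonal, $a_i(Wa)_i$ is the same for all $i$ in the support of $a$. Put

$$
\gamma_a=2-\tfrac12a_i(Wa)_i\in[1,3],\qquad x^a=\tfrac12Wa+\gamma_aa .
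$$

Then $x_i^a=2a_i$ on the support, and $|x_l^a|\le1$ elsewhere. Hence $\mathcal K(X_0,x^a)$ contains all sign vectors that equal $-a$ on the support. It therefore contains every $h$ such that, for some $t\ge0$,

$$
h_i=-ta_i\ \text{ on the support},\qquad|h_l|\le t\ \text{ elsewhere}.\tag{14}
$$

Now $Hx^a=x^a-4a-\frac{8\gamma_a}pWa$, and the entries of the last term are at most $48/p<1/4$ in absolute value. So $h=Hx^a$ satisfies (14) with $t\ge7/4$, and $|h_l|\le5/4$ off the support.

If $a$ has one nonzero entry, this shows that $X_0$ holds $x^a$. Let $X_1$ consist of these points together with $X_0$. A set holds each of its own points, because the cone is then $\mathbb R^p$.

If $a$ has support $\{i,l\}$, then $\mathcal K(X_1,x^a)$ contains a neighborhood of $Hx^a$ within the hyperplane $a_ih_i=a_lh_l$. Let $a'$ be $a$ with entry $l$ set to zero. The point $x^{a'}\in X_1$ agrees with $x^a$ in coordinate $i$, so it supplies a generator $s$ with $a_is_i=1$ and $a_ls_l=-1$. Exchanging $i$ and $l$ supplies a generator on the other side of the hyperplane. Thus $X_1$ holds $x^a$. Let $X_2$ consist of these points.

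For $2\le j<p$, let $X_{j+1}$ consist of the coordinate-wise medians of triples from $X_j$. At such a median, the sum of the three subdifferentials contains $[-1,1]^p$. Indeed, in each coordinate the largest point can contribute $1$, the smallest $-1$, and the middle one any value in $[-1,1]$. The cone is therefore $\mathbb R^p$, and $X_j$ holds the median.

We claim that for $2\le j\le p$, any $z\in2X_0$ and any $j$ coordinates, some point of $X_j$ agrees with $z$ on those coordinates. For $j=2$ this holds by construction. The induction step is the argument of [12]. Given $j+1$ coordinates, omit each of three of them in turn, and take the median of the three resulting points. In each of the $j+1$ coordinates, at least two of these points agree with $z$, so the median does too.

Thus $X_p\supseteq2X_0$. Discard its other points, and extend the sequence by $X_{j+p}=2X_j$.

**Step 3: integer coefficients.** Let $\Lambda$ be a positive common multiple of all nonzero determinants of $p\times p$ sign matrices. Suppose an integer vector $h$ lies in a full-dimensional cone generated by sign vectors. By Carathéodory's theorem and Cramer's rule, $\Lambda h$ is a nonnegative integer combination of the generators.

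Put $t_j=2^{\lfloor j/p\rfloor}$. For $j\ge1$ and $\xi\in X_j$, the pair $(\xi/t_j,\mathcal K(X_{j-1},\xi))$ takes only finitely many values. By Step 2, there is thus a positive integer $D$ such that $DH\xi/t_j+s$ is an integer vector in $\mathcal K(X_{j-1},\xi)$ for all such $j,\xi$ and all $s\in\{\pm1\}^p\cup\{0\}$. Consequently,

$$
\Lambda DH\xi+\Lambda t_js=t_j\sum_ln_ls_l,\qquad s_l\in\{\pm1\}^p\cap\partial\|\cdot\|_1(\xi_l-\xi),\quad\xi_l\in X_{j-1}.\tag{15}
$$

Here the $n_l$ are positive integers whose sum is at most a constant $B$.

**Step 4: the network.** A *group of type $(j,\xi,s)$* consists of agents of layer $j$ at position $\lambda\Lambda D\xi$, joined by a path. Each member has $\Lambda t_j$ edges to layer $j+1$, all carrying $s$, or no such edges if $s=0$.

Let $T$ be a multiple of $p$, and start with $\Lambda^T$ agents of type $(T,t_T\mathbf 1,0)$. Given a group of $n$ agents of type $(j,\xi,s)$ with $j\ge2$, create for each term of (15) a new group of type $(j-1,\xi_l,s_l)$ and size $nt_jn_l/(\Lambda t_{j-1})$. Connect its outgoing edges so that each member of the given group receives $t_jn_l$ of them. By downward induction, the group sizes in layer $j$ are multiples of $\Lambda^j$, so all sizes are integers.

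In layer 1, where $t_1=1$, connect the at most $B$ incoming edges of each agent to distinct Byzantine agents, which exert the pulls $s_l$. Equation (15), multiplied by $\lambda$, is then (4) for every agent.

The regular network is connected. Each layer is at most $2B$ times as large as the layer above it, and all multiplicities are $O(t_T)$. After removing parallel edges, we therefore have $R\le C^T$ for a constant $C$. The agents of layer $T$ have $E_w=\lambda\Lambda D\,2^{T/p}\ge\lambda R^c$, with $c=1/(p\log_2C)$. ∎

## Appendix D. Proof of Theorem 4

Translate so that $x^*=0$.

**Part (a).** Let $\xi$ be an equilibrium position with the largest value of $\mathcal N$. Sum (4) over the agents located at $\xi$, and take the inner product with $\xi$. Edges among these agents cancel. On an edge to any other agent $v$, we have $s_{wv}=\Sigma(\xi-\hat x_v)/\mathcal N(\xi-\hat x_v)$, so $\langle s_{wv},\xi\rangle\ge0$ by the Cauchy–Schwarz inequality. Since $F_w'(0)=0$, we obtain $\mu\|\xi\|^2\le\lambda b\,\mathcal N(\xi)$. The claim follows from $\mathcal N(\xi)^2\le\|\Sigma\|\|\xi\|^2$.

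**Part (b).** For nonzero $x,x'$, write $x\to x'$ if some $s\in\partial\mathcal N(x-x')$ has $\langle s,x'\rangle>0$. In that case $\langle s,x\rangle=\langle s,x'\rangle+\mathcal N(x-x')>0$ as well. The relation is invariant under positive scaling.

A chain from some $x$ to $rx$ with $r>1$ is thus a $0$-cycle, and Lemma 2 with $Q$ large gives the desired instances. Their flows vanish, so their costs have a common minimizer. It remains to show that if no such chain exists, then $\mathcal N$ is induced by an inner product.

**Step 1: a criterion.** If $0<t<t'$ and $\mathcal N(x-tz)>\mathcal N(x-t'z)$, then $x\to tz$. Indeed, any $s\in\partial\mathcal N(x-tz)$ satisfies $\mathcal N(x-t'z)\ge\mathcal N(x-tz)-(t'-t)\langle s,z\rangle$, which forces $\langle s,z\rangle>0$. Taking $t'=1$ and using the triangle inequality gives

$$
x\to tz\qquad\text{whenever}\qquad0<t<1-\frac{2\,\mathcal N(x-z)}{\mathcal N(z)}.\tag{16}
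$$

**Step 2: a potential.** The unit sphere of $\mathcal N$ is compact and connected. Hence there is an $n$ such that any two unit vectors are joined by $n$ steps on the sphere, each of length less than $1/4$. By (16) with $t=1/2$, every unit vector has a chain to $2^{-n}$ times any other unit vector.

Let $\Phi(x)$ be the supremum of $\mathcal N(x')$ over all $x'$ reachable from $x$, including $x$ itself. Then

$$
\mathcal N(x)\le\Phi(x)\le2^n\mathcal N(x).
$$

Otherwise, we could reach a vector of norm greater than $2^n\mathcal N(x)$ and return from it to $rx$ with $r>1$.

The function $\Phi$ is positively homogeneous, and $x\to x'$ implies $\Phi(x)\ge\Phi(x')$. Hence (16) gives $\Phi(x)\ge\Phi(z)-2^{n+1}\mathcal N(x-z)$. So $\Phi$ is Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

**Step 3: projections.** At a point of differentiability $z\ne0$, put $\ell(y)=\langle\nabla\Phi(z),y\rangle/\Phi(z)$. Homogeneity gives $\ell(z)=1$. Fix $y$, and let $[t_-,t_+]$ be the set of minimizers of $t\mapsto\mathcal N(y-tz)$.

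For small $\delta>0$, the least minimizer of $t\mapsto\mathcal N(z+\delta y-tz)$ is $1+\delta t_->0$. By Step 1, $z+\delta y\to tz$ for all $0<t<1+\delta t_-$. Therefore $\Phi(z+\delta y)\ge(1+\delta t_-)\Phi(z)$, and so $\ell(y)\ge t_-$. Replacing $y$ by $-y$ gives $\ell(y)\le t_+$. Thus $\ell(y)$ is a minimizer, and in particular

$$
\ell(z)=1,\qquad\mathcal N(y-\ell(y)z)\le\mathcal N(y)\quad\text{for all }y.\tag{17}
$$

This implies $|\ell(y)|\le2\mathcal N(y)/\mathcal N(z)$. By density and compactness, a linear functional satisfying (17) therefore exists for every $z\ne0$.

**Step 4: conclusion.** We use Kakutani's theorem [13]: *a three-dimensional real normed space in which every two-dimensional subspace is the range of a linear projection of norm one is an inner product space.*

Let $Y$ be any three-dimensional subspace of $(\mathbb R^p,\mathcal N)$. For each nonzero $z\in Y$, (17) gives a norm-one projection of $Y$ with kernel $\mathbb Rz$. Its adjoint is a norm-one projection of $Y^*$ onto the annihilator of $z$. Every two-dimensional subspace of $Y^*$ is such an annihilator. Hence $Y^*$, and with it $Y$, is an inner product space. The parallelogram law therefore holds on $\mathbb R^p$, and $\mathcal N$ is induced by an inner product. ∎
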